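# On the Complexity of the Discriminator Problem: Optimal Transport Without the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence guarantees for GANs with an optimal transport (OT) loss assume an oracle that solves the transport problem between the model and the target. Implementing this oracle by matching samples takes time exponential in the dimension $d$. We show that it can be implemented from *gradients* of the two models, with a number of queries that does not depend on $d$. Suppose that the latent distributions are well-conditioned and log-concave, and that the entropic regularization $\lambda$ dominates the curvature of the generators. Then we sample the transport plan to per-coordinate error $\epsilon$ with $\mathrm{poly}(1/\epsilon)$ queries, which makes GAN training to stationarity polynomial time from end to end. For linear generators no regularization is needed. In particular, we evaluate the Brenier map between any two log-concave distributions of condition number $\kappa$ with $\exp(O(\kappa\log^2(2\kappa/\epsilon)))$ queries, and we compute their Wasserstein distance in quasi-polynomial time for fixed $\kappa$. The problem becomes NP-hard when $\lambda$ is a small constant multiple of the curvature.

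## 1 Introduction

A Wasserstein GAN [2] trains a generator by minimizing a transport cost, so each generator step requires solving an OT problem, the discriminator problem. Sanjabi, Ba, Razaviyayn and Lee [1] proved that, with regularization, stochastic gradient descent (SGD) reaches an approximately stationary generator in polynomially many steps. Their result assumes an oracle that solves each discriminator problem approximately. They note that this problem is concave and can be solved with polynomially many steps in function space. However, one such step updates a function on all of $\mathbb R^d$. This leaves open whether the oracle can be realized in polynomial *time*.

The usual approach replaces both distributions by samples, and it needs exponentially many (Remark 4.1.1). But a target is often given by more than samples. It may be a teacher network, an energy-based model or a Bayesian posterior, and then its gradients are available. For a single well-conditioned log-concave distribution, gradients make sampling tractable in high dimension [3]. We know of no corresponding result for transport between two such distributions. To our knowledge, no algorithm subexponential in $d$ was known for computing their Wasserstein distance to inverse polynomial accuracy, outside special cases such as Gaussian or product measures.

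We give such an algorithm, and we determine how much regularization is needed for nonlinear generators. It suffices that $\lambda$ dominate the *Hessian of the nonlinear part of the cost*. This quantity can be independent of $d$ while the cost itself is of order $d$. For Gaussian latents the condition is sharp up to a constant factor, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

### 1.1 Related works and contributions

Our results are obtained in three steps.

- We show that the Gibbs sampler of the unknown transport plan solves an explicit fixed-point equation in which no dual potential appears. The equation is a contraction with a factor independent of both $d$ and $\lambda$ (Theorem 3.1).
- We evaluate the fixed point by a recursive Monte Carlo method (Theorem 4.1). Since the contraction does not degrade as $\lambda\to0$, this also solves unregularized OT (Theorem 4.2).
- We prove NP-hardness below the curvature threshold (Theorem 5.1).

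Sample-based bounds for regularized OT have constants that are exponential in the dimension or in $\|c\|_\infty/\lambda$ [4, 5]. Without regularization, the minimax rates for transport maps deteriorate with $d$ [6]. Smoothness of order $d$ repairs the exponent, but with dimension-dependent constants [7]. For linear GANs, Feizi et al. [8] avoid the curse for Gaussian data by using quadratic discriminators. Reshetova et al. [9] obtain parametric rates from regularization, with constants depending on $d$.

Sinkhorn's algorithm converges linearly under log-concavity assumptions [10, 11]. These results count exact operations on functions, and their rates degrade as $\lambda\to0$. Markov chains associated with Sinkhorn's algorithm were studied in [12]. On the negative side, semi-discrete OT is #P-hard at high accuracy [13], and pseudorandom generators can fool small discriminators [14].

We use three existing ideas. The first is Föllmer's representation of a distribution by a Brownian drift [15, 16]. The second is the energy method for monotone forward-backward equations [17]. The third is the multilevel Picard method of E, Hutzenthaler, Jentzen, Kruse and coauthors [18, 19], whose error analysis we follow. That method was developed for semilinear equations, whereas the Brenier map solves the fully nonlinear Monge–Ampère equation. Our main new step is Theorem 3.1, which gives the transport problem a semilinear form.

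## 2 Background

Let $\mu=e^{-V_0}$ and $\nu=e^{-V_1}$ be probability densities on $\mathbb R^d$. For a cost $c$ and $\lambda\ge0$, define
$$d_{c,\lambda}(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\ \mathbb E_\pi[c]+\lambda\,\mathrm{KL}(\pi\,\|\,\mu\otimes\nu).\tag{1}$$
For $\lambda>0$, we write $\pi_\lambda$ for the minimizer. In a GAN, $\mu$ and $\nu$ are the latent distributions of a generator $G$ and a target model $G_\star$, and a typical cost is $c(x,y)=\frac12|G(x)-G_\star(y)|^2$. When both maps are the identity, (1) is the usual quadratic transport problem.

### 2.1 Assumptions and access model

**Assumption 1.** *For $i=0,1$, $V_i$ is $C^2$, $\ \kappa^{-1}I\preceq\nabla^2V_i\preceq I$, and $|\nabla V_i(0)|\le\sqrt d$.*

Any log-concave density of condition number $\kappa$ takes this form after rescaling and translating an approximate mode to the origin. The identity $\mathbb E\langle X,\nabla V_0(X)\rangle=d$, its analogue for $\nu$, and strong convexity give
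$$\mathbb E_\mu|X|^2\le4\kappa^2d,\qquad \mathbb E_\nu|Y|^2\le4\kappa^2d.\tag{2}$$

**Assumption 2.** *The cost is*
$$c(x,y)=c_0(x)+c_1(y)-\langle x,Ky\rangle+k(x,y),$$
*where $c_0\in L^1(\mu)$, $c_1\in L^1(\nu)$, $K$ is any matrix, and $k$ is $C^2$ with $\|\nabla^2k\|_{\rm op}\le L$. Moreover, $\lambda>0$ and $\lambda\ge20\kappa L$.*

We call $L$ the curvature and put $\tau=\max\{1,\|K\|_{\rm op}/\lambda\}$. There are two main examples.

- For linear generators $\Theta x$ and $\Theta_\star y$ of any rank, $K=\Theta^T\Theta_\star$ and $L=0$. Every $\lambda>0$ is allowed.
- Suppose that each output of the generators has bounded $C^2$ norm and depends on boundedly many latent coordinates, and that each coordinate feeds boundedly many outputs. Then $L$ is independent of $d$. This covers convolutional tanh networks with bounded depth, filter size, channel count and weights.

A *query* evaluates $\nabla V_0$, $\nabla V_1$ or $\nabla k$ at one point. The algorithm knows $K$, $\kappa$ and $\lambda$. We use real arithmetic, with uniform and Gaussian random numbers.

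### 2.2 Dual formulation

**Lemma 2.1.** *Under Assumptions 1 and 2,*
$$\pi_\lambda(x,y)=\exp\Big(\frac{\langle x,Ky\rangle-k(x,y)}{\lambda}-f_0(x)-f_1(y)\Big),$$
*where $f_0,f_1$ are convex and $C^2$ with bounded Hessians. All conditional distributions of $\pi_\lambda$ are $\frac1{2\kappa}$-strongly log-concave. Furthermore,*
$$\nabla f_0(x)=\nabla V_0(x)+\lambda^{-1}\,\mathbb E_{\pi_\lambda}\big[KY-\nabla_xk(x,Y)\,\big|\,X=x\big],\tag{3}$$
*and the symmetric identity holds for $f_1$.*

See Appendix A for the proof. Up to scaling and known terms, $f_0$ and $f_1$ are the optimal discriminators. By (3), sampling from $\pi_\lambda(\cdot|x)$ gives an estimate of $\nabla f_0(x)$.

### 2.3 Föllmer's representation

**Lemma 2.2** ([15, 16])**.** *Let $e^{-u}$ be a probability density with $u\in C^2$ and $aI\preceq\nabla^2u\preceq bI$ for some $a,b>0$. Let $B$ be a standard Brownian motion with filtration $(\mathcal F_t)$. There is an $\mathcal F_1$-measurable $\xi\sim e^{-u}$ such that*
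$$\xi=B_1+\int_0^1\mathbb E[\xi-\nabla u(\xi)\mid\mathcal F_t]\,dt.$$

Here $\xi$ is the endpoint of $d\xi_t=dB_t+\nabla\log P_{1-t}h(\xi_t)\,dt$ with $\xi_0=0$, where $h$ is the density of $e^{-u}$ relative to the standard Gaussian and $P_t$ is the heat semigroup. The drift is Lipschitz by the Brascamp–Lieb and Cramér–Rao inequalities. The solution is therefore strong, and it depends measurably on any parameter of $u$.

## 3 A contraction for the transport plan

Fix $x\in\mathbb R^d$ and consider the Gibbs sampler of $\pi_\lambda$ started at $Z_0=x$. It draws $Z_1$ from the law of $Y$ given $X=Z_0$, then $Z_2$ from the law of $X$ given $Y=Z_1$, and so on. Our goal is to sample $Z_1$. We cannot run the chain, because the potentials are unknown. However, (3) expresses the missing gradient at each step through the *next* state. This gives a closed equation for the whole trajectory.

By a singular value decomposition, we may rotate $x$ and $y$ so that $C=K/\lambda$ is diagonal with entries in $[0,\tau]$. Define diagonal matrices $r$ and $\sigma$ by
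$$C=r(I-r^2)^{-1},\qquad 0\preceq r\prec I,\qquad\sigma=(I-r^2)^{1/2}.$$
We read the indices of $V_n$ and $f_n$ modulo 2. Put $k_n(z,z')=k(z,z')/\lambda$ for even $n$, and $k_n(z,z')=k(z',z)/\lambda$ for odd $n$. For a sequence $z=(z_n)_{n\ge1}$, with the convention $z_0=x$, let
$$F_n(z)=z_n-\nabla V_n(z_n)-\nabla_1k_n(z_n,z_{n-1})+\nabla_1k_n(z_n,z_{n+1}).\tag{4}$$

Let $B$ be a standard Brownian motion on $[0,\infty)$, and write $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$. Define a Gaussian sequence $\Gamma$ and a linear operator $\mathcal G$ on random sequences by
$$\Gamma_n=r^nx+\sum_{m=1}^nr^{n-m}\sigma(B_m-B_{m-1}),$$
$$(\mathcal Ga)_n=\sum_{i=0}^{n-1}\sum_{j\ge0}\sigma^2r^i(-r)^j\int_{n-i-1}^{n-i}\mathbb E_t[a_{n-i+j}]\,dt.\tag{5}$$
Finally, let $\bar r,q\in(0,1)$ solve
$$\frac1{\bar r}-\bar r=\frac1\tau,\qquad\frac1q-q=\frac1{4\kappa\tau},$$
and put $p=\bar r/q$. We measure random sequences in the norm
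$$\|a\|^2=\sum_{n\ge1}q^{2n}\,\mathbb E|a_n|^2.$$

**Theorem 3.1.** *Under Assumptions 1 and 2:*

- *$F$ is $(1-\frac3{4\kappa})$-Lipschitz and $\|\mathcal G\|\le(1-\frac1{4\kappa})^{-1}$. Hence $\mathcal GF$ is a contraction with factor $1-\frac1{2\kappa}$.*
- *For every $x$, the unique solution of finite norm of*
$$Z=\Gamma+\mathcal GF(Z)\tag{6}$$
*has the law of the Gibbs sampler. In particular, $Z_1\sim\pi_\lambda(\cdot|x)$.*
- *Both $\|Z\|$ and $\|F(Z)\|$ are at most $A:=15\kappa^{3/2}\tau^{1/2}(d+|x|^2)^{1/2}$.*

The proof is in Appendix B.

**Remark 3.1.1.** *The absolute values of the coefficients in (5) can sum to order $\tau$, so the bound on $\mathcal G$ relies on cancellation. The bilinear cost acts on step $n$ through $C(Z_{n-1}-Z_{n+1})$. This operator is skew-symmetric, so it drops out of the energy estimate up to a small term caused by the weights.*

## 4 Solving the discriminator problem using first order information

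Formula (5) can be estimated from a single random term. Given an index $n\ge1$ and a path $B$, a *probe* $(w,n',B')$ is drawn as follows.

1. Draw $i$ and $j$ independently from the geometric law $\Pr(i)=(1-p)p^i$, $i\ge0$. If $i\ge n$, the probe contributes zero.
2. Draw $t$ uniformly from $[n-i-1,n-i]$. Let $B'$ agree with $B$ on $[0,t]$ and have fresh Brownian increments afterwards.
3. Set $n'=n-i+j$ and $w=\sigma^2r^i(-r)^j/\big((1-p)^2p^{i+j}\big)$.

The algorithm spends many probes on the early, inexpensive iterates of (6), and few on the small corrections from later iterates.

---
**Algorithm 1** Multilevel discriminator oracle $\mathrm{Est}(\ell,n,B)$

INPUT: depth $\ell$, index $n$, path $B$. The point $x$ and $M=\lceil2^{22}\kappa^2\tau^4\rceil$ are fixed.

**if** $n=0$, return $x$; **else if** $\ell=0$, return $0$.

**for** $s=0,\dots,\ell-1$ **do**

- Draw $M^{\ell-s}$ independent probes from $(n,B)$.
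- Let $D_s$ be the average over these probes of $w\,[\Phi^s_{n'}(B')-\Phi^{s-1}_{n'}(B')]$.

**end for**

Return $\Gamma_n(B)+\sum_{s<\ell}D_s$.

Here $\Phi^{-1}=0$. For $s\ge0$, $\Phi^s_{n'}(B')$ is (4) evaluated at the outputs of three fresh calls $\mathrm{Est}(s,m,B')$, with $m=n'-1,n',n'+1$.

---

**Theorem 4.1.** *Under Assumptions 1 and 2, let $\epsilon\in(0,1)$ and $\ell=\lceil4\kappa\log(30\kappa^{3/2}\tau^{1/2}/\epsilon)\rceil$. For every $x$, the output $\hat Y=\mathrm{Est}(\ell,1,B)$ can be coupled with $Y\sim\pi_\lambda(\cdot|x)$ so that*
$$\mathbb E|\hat Y-Y|^2\le\epsilon^2(d+|x|^2).\tag{7}$$
*The number of queries is at most*
$$N=(2\kappa\tau/\epsilon)^{O(\kappa\log(2\kappa\tau))},$$
*with an absolute implied constant. Apart from one singular value decomposition, the expected number of arithmetic operations is $O(d^2N)$.*

See Appendix C for the proof. For fixed $\kappa$ and $\tau$, the number of queries is polynomial in $1/\epsilon$ and independent of $d$.

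**Remark 4.1.1.** *Matching samples cannot achieve (7). Take $\mu=\nu=\mathcal N(0,I)$, $K=I$, $k=0$ and $\lambda=1$, so that $\mathbb E_{\pi_\lambda}\langle X,Y\rangle=\frac{\sqrt5-1}2d$. If $\hat Y$ lies in the convex hull of $m$ samples of $\nu$ drawn independently of $X$, then $\mathbb E\langle X,\hat Y\rangle\le\sqrt{2d\log m}$. Thus even a small constant $\epsilon$ requires $m=e^{\Omega(d)}$.*

We can now remove the oracle from the convergence guarantee of [1]. Let $h_\lambda(\theta)=d_{c_\theta,\lambda}(\mu,\nu)$, and suppose that $\Delta=h_\lambda(\theta_0)-\inf h_\lambda$ is finite.

**Corollary 4.1.2.** *Let Assumption 1 hold, and let every $c_\theta$ satisfy Assumption 2 with a common bound $\tau$. Suppose that $\nabla_\theta c_\theta(x,y)$ is continuous and that, for some $\Lambda\ge1$:*

- *it is $\Lambda(1+|x|^2+|y|^2)$-Lipschitz in $\theta$;*
- *it is $\Lambda(1+|x|)$-Lipschitz in $y$;*
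- *$|\nabla_\theta c_\theta(x,0)|\le\Lambda(1+|x|^2)$.*

*For $\delta\in(0,1)$, SGD with the gradient estimates $\nabla_\theta c_\theta(X,\hat Y)$, $X\sim\mu$, finds $\theta$ with $\mathbb E|\nabla h_\lambda(\theta)|^2\le\delta^2$. For fixed $\kappa$ and $\tau$, the total number of samples and gradient evaluations, including all discriminator work, is polynomial in $d$, $\Lambda$, $\Delta$ and $1/\delta$.*

The proof is in Appendix D.

### 4.1 Removing the regularization

When $L=0$, we may take $\lambda$ polynomially small in $\epsilon$. The depth of the recursion remains logarithmic in $1/\epsilon$. Let $T$ denote the Brenier map, that is, the optimal map from $\mu$ to $\nu$ for the quadratic cost.

**Theorem 4.2.** *Let Assumption 1 hold and let $\epsilon\in(0,1)$. Given $X\sim\mu$, each of the following can be computed with $\exp(O(\kappa\log^2(2\kappa/\epsilon)))$ queries to $\nabla V_0$ and $\nabla V_1$.*

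- *A vector $\hat Y$ with $\mathbb E|\hat Y-T(X)|^2\le\epsilon^2d$.*
- *For any linear generators with $\|\Theta^T\Theta_\star\|_{\rm op}\le1$, a vector $\hat Y$ with $\mathbb E|\hat Y-Y|^2\le\epsilon^2d$, where $Y\sim\nu$ satisfies*
$$\mathbb E|\Theta X-\Theta_\star Y|^2\le W_2^2(\Theta_\#\mu,(\Theta_\star)_\#\nu)+\epsilon^2d.$$

*Moreover, for $\delta\in(0,1)$, $W_2(\mu,\nu)$ can be estimated with root mean square error $\delta$ from $O(\kappa^2/\delta^2)$ samples of $\mu$ and $\exp(O(\kappa\log^2(2\kappa d/\delta)))$ queries.*

The proof is in Appendix E.

**Remark 4.2.1.** *The random choices of Algorithm 1 do not depend on $x$. By Fubini's theorem, they can be fixed so that the first bound still holds. Thus the Brenier map is approximated by a feed-forward network whose nonlinear gates are $\nabla V_0$ and $\nabla V_1$. Its depth is $O(\kappa\log(2\kappa/\epsilon))$, and its number of gates is independent of $d$.*

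**Remark 4.2.2.** *Our bounds are exponential in $\kappa$, and at $\lambda=0$ they are quasi-polynomial in $1/\epsilon$. We do not know whether a fully polynomial algorithm exists at $\lambda=0$. We also need gradients of the target, so the results do not apply to a target known only through samples.*

## 5 Hardness below the curvature threshold

The condition $\lambda\ge20\kappa L$ cannot be removed, even for Gaussian latents.

**Theorem 5.1.** *There are absolute constants $L_0,\lambda_0,\epsilon_0>0$ with the following property. Let $\mu=\nu=\mathcal N(0,I_d)$. Consider explicitly given generators $G,G_\star$ whose cost $c=\frac12|G(x)-G_\star(y)|^2$ satisfies $\|\nabla^2c\|_{\rm op}\le L_0$.*

- *For each $\lambda\in[0,\lambda_0]$, approximating $d_{c,\lambda}(\mu,\nu)$ within $\epsilon_0d$ is NP-hard.*
- *For each $\lambda\in(0,\lambda_0]$, no polynomial time algorithm achieves (7) with $\epsilon=\epsilon_0$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

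See Appendix F for the proof. On the same instances with $\lambda\ge20L_0$, Theorem 4.1 applies with $\kappa=\tau=1$ and uses $(2/\epsilon)^{O(1)}$ queries.

## A Proof of Lemma 2.1

Put $\omega=L/\lambda\le1/(20\kappa)$. Separable terms do not affect the minimizer of (1), so we may choose them to make $c$ nonnegative and integrable. For such costs the minimizer is unique and has the stated form with finite measurable $f_0,f_1$ [20]. The first marginal constraint reads
$$f_0(x)=V_0(x)+\Psi(x)\quad\text{a.e.},\qquad\Psi(x)=\log\int e^{(\langle x,Ky\rangle-k(x,y))/\lambda-f_1(y)}\,dy.$$

By Hölder's inequality, $\Psi+\frac\omega2|\cdot|^2$ is convex. It is finite almost everywhere, hence everywhere. After redefining $f_0$ on a null set, $f_0$ is $(\kappa^{-1}-\omega)$-strongly convex. The same holds for $f_1$. The conditional distributions are therefore strongly log-concave with constant $\kappa^{-1}-2\omega\ge1/(2\kappa)$.

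The integrand has Gaussian tails, locally uniformly in $x$, so we may differentiate twice under the integral. This gives (3) and
$$\nabla^2\Psi(x)=-\lambda^{-1}\mathbb E[\nabla_x^2k\mid x]+\lambda^{-2}\,\mathrm{Cov}\big(KY-\nabla_xk(x,Y)\mid x\big).$$
The first term is bounded. The second is bounded by the Poincaré inequality for strongly log-concave measures. The argument for $f_1$ is symmetric. $\square$

## B Proof of Theorem 3.1

We first record bounds on the parameters. We have $\|r\|_{\rm op}\le\bar r<q$ and $\bar r\ge(\sqrt5-1)/2$. Subtracting the equations for $\bar r$ and $q$ gives $(q-\bar r)(1+\frac1{q\bar r})\ge\frac3{4\tau}$, and the second factor is less than 4. Hence
$$q\ge\frac12,\qquad1-p\ge\frac1{8\tau},\qquad\sum_{n\ge1}q^{2n}=4\kappa\tau q\le4\kappa\tau.\tag{8}$$

### B.1 The contraction

The map $z\mapsto z-\nabla V_n(z)$ is $(1-\kappa^{-1})$-Lipschitz. If two sequences differ by $\delta$, with $\delta_0=0$, their values of $F_n$ differ by at most
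$$(1-\kappa^{-1}+2\omega)|\delta_n|+\omega|\delta_{n-1}|+\omega|\delta_{n+1}|.$$
The two shifts have norms at most $q$ and $q^{-1}$. So $F$ has Lipschitz constant at most $1-\kappa^{-1}+5\omega\le1-\frac3{4\kappa}$.

Now let $\|a\|<\infty$ and $z=\mathcal Ga$. Write $\langle\xi,\xi'\rangle=\mathbb E[\xi^T\xi']$ for random vectors, and define
$$b_n=\sum_{j\ge0}(-r)^j\,\mathbb E_na_{n+j},\qquad v_n=\int_{n-1}^n\mathbb E_tb_n\,dt.$$
Setting $z_0=0$ in this computation, (5) says that
$$z_n=rz_{n-1}+\sigma^2v_n,\qquad\mathbb E_na_n=b_n+r\,\mathbb E_nb_{n+1}.\tag{9}$$
The sequences $b$, $v$ and $z$ have finite norm because $\bar r<q<1$.

Jensen's inequality gives
$$\langle\sigma^2v_n,b_n\rangle=\int_{n-1}^n\mathbb E\big|\mathbb E_t[\sigma b_n]\big|^2dt\ge\mathbb E|\sigma v_n|^2.$$
Also, $z_{n-1}$ is $\mathcal F_{n-1}$-measurable and $\mathbb E_{n-1}b_n=\mathbb E_{n-1}v_n$. Therefore
$$\langle z_n,b_n\rangle\ge\langle z_n,v_n\rangle,\qquad\langle z_n,rb_{n+1}\rangle=\langle z_n,rv_{n+1}\rangle.$$
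The first identity in (9), together with $C=r\sigma^{-2}$, gives $v_n+rv_{n+1}=z_n+C(z_{n+1}-z_{n-1})$. The second identity in (9) now yields
$$\langle z_n,a_n\rangle\ge\mathbb E|z_n|^2+\langle z_n,Cz_{n+1}\rangle-\langle z_{n-1},Cz_n\rangle.$$

Multiply by $q^{2n}$ and sum over $n\ge1$. The terms containing $C$ telescope to
$$(1-q^2)\sum_{n\ge1}q^{2n}\langle z_n,Cz_{n+1}\rangle\ge-\tau(q^{-1}-q)\|z\|^2=-\frac{\|z\|^2}{4\kappa}.$$
Thus $\|z\|\,\|a\|\ge(1-\frac1{4\kappa})\|z\|^2$, which is the bound on $\mathcal G$. Finally, $(1-\frac3{4\kappa})/(1-\frac1{4\kappa})\le1-\frac1{2\kappa}$.

### B.2 The Gibbs sampler is the fixed point

We construct the chain inductively on the Brownian space. Given $\mathcal F_{n-1}$, the density of $Z_n$ must be proportional to
$$\exp\big(z^TCZ_{n-1}-k_n(z,Z_{n-1})-f_n(z)\big).$$
Apply Lemma 2.2 on the interval $[n-1,n]$ to the corresponding law of $\xi=\sigma^{-1}(Z_n-rZ_{n-1})$. Its hypotheses hold by Lemma 2.1. Since $C=r\sigma^{-2}$, the terms linear in $Z_{n-1}$ cancel, and $\xi-\nabla u(\xi)=\sigma R_n$ with
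$$R_n=\sigma^{-2}Z_n-\nabla f_n(Z_n)-\nabla_1k_n(Z_n,Z_{n-1}).$$
We obtain an adapted version of the chain satisfying
$$Z_n=rZ_{n-1}+\sigma(B_n-B_{n-1})+\sigma^2\int_{n-1}^n\mathbb E_tR_n\,dt.\tag{10}$$

In particular, $\mathbb E_nZ_{n+1}=rZ_n+\sigma^2\mathbb E_nR_{n+1}$. By (3) and its counterpart for $f_1$,
$$\nabla f_n(Z_n)=\nabla V_n(Z_n)+\mathbb E_n\big[CZ_{n+1}-\nabla_1k_n(Z_n,Z_{n+1})\big].$$
Substitute these two identities into $R_n$, and use $\sigma^{-2}-Cr=I$ and $C\sigma^2=r$. This gives
$$R_n=\mathbb E_nF_n(Z)-r\,\mathbb E_nR_{n+1}.\tag{11}$$

Suppose first that $\|Z\|<\infty$. Then $\|R\|<\infty$, since all the gradients involved grow at most linearly. The $L^2$ norm of $r^jR_{n+j}$ is at most $p^jq^{-n}\|R\|$, which tends to zero. Iterating (11) therefore gives
$$R_n=\sum_{j\ge0}(-r)^j\,\mathbb E_nF_{n+j}(Z).$$
Solving the recursion (10) now gives (6).

For the norm bounds, put $\zeta=(d+|x|^2)^{1/2}$. We have $\mathbb E|\Gamma_n|^2\le\zeta^2$ and $|F_n(0)|\le\sqrt d+\omega|x|\le\frac32\zeta$. The contraction and (8) yield
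$$\|Z\|\le2\kappa\big(\|\Gamma\|+\tfrac43\|F(0)\|\big)\le12\kappa^{3/2}\tau^{1/2}\zeta.\tag{12}$$
It follows that $\|F(Z)\|\le\|F(0)\|+\|Z\|\le A$.

It remains to show that $\|Z\|<\infty$ for every $x$. If $x$ is drawn from $\mu$, each $Z_n$ has law $\mu$ or $\nu$. Hence $\|Z\|<\infty$ for almost every $x$, and (12) holds for these $x$. The quantity $\|Z\|^2$ is the integral of a fixed nonnegative function against the density $\pi_\lambda(\cdot|x)$, which is continuous in $x$. By Fatou's lemma, it is lower semicontinuous in $x$. So (12) holds everywhere. Uniqueness follows from the contraction. $\square$

## C Proof of Theorem 4.1

**Probes.** Let $a$ be a sequence of finite norm that depends on $B$ and on independent auxiliary randomness. Put $\bar a=\mathbb E[a\,|\,B]$. Evaluate $a$ at a probe drawn from $(n,B)$, with fresh auxiliary randomness. By (5),
$$\mathbb E[w\,a_{n'}(B')\mid B]=(\mathcal G\bar a)_n.\tag{13}$$
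Conditionally on $(i,j,t)$, the path $B'$ is a standard Brownian motion. Using $\bar r=pq$ and (8), we get
$$\sum_{n\ge1}q^{2n}\,\mathbb E|w\,a_{n'}(B')|^2\le\sum_{i,j\ge0}\frac{\bar r^{2(i+j)}q^{2(i-j)}}{(1-p)^2p^{i+j}}\|a\|^2\le\frac{\|a\|^2}{(1-p)^4}\le Q^2\|a\|^2,\tag{14}$$
where $Q=64\tau^2$.

**Error.** Let $\hat Z^\ell_n=\mathrm{Est}(\ell,n,B)$, and let $Z$ solve (6) for the same path. Put $e_\ell=\|\hat Z^\ell-Z\|$ for $\ell\ge0$, and $e_{-1}=\|F(Z)\|$. By Theorem 3.1, $e_{-1}$ and $e_0$ are at most $A$, and $\|\Phi^s-F(Z)\|\le e_s$ for all $s\ge-1$.

By (13), the means of the $D_s$ telescope:
$$\mathbb E[\hat Z^\ell\mid B]-Z=\mathcal G\big(\bar\Phi^{\ell-1}-F(Z)\big).$$
By Jensen's inequality and Theorem 3.1, this has norm at most $(1-\frac1{2\kappa})e_{\ell-1}$.

Given $B$, the term $D_s$ is an average of $M^{\ell-s}$ independent copies. By (14), its deviation from its conditional mean has norm at most $QM^{-(\ell-s)/2}(e_s+e_{s-1})$. Therefore
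$$e_\ell\le\Big(1-\frac1{2\kappa}\Big)e_{\ell-1}+Q\sum_{s=0}^{\ell-1}M^{-(\ell-s)/2}(e_s+e_{s-1}).$$

Let $\gamma=1-\frac1{4\kappa}$, and suppose that $e_s\le A\gamma^s$ for $-1\le s<\ell$. Since $\sqrt M\ge32\kappa Q$,
$$e_\ell\le A\gamma^{\ell-1}\Big(1-\frac1{2\kappa}+2Q\sum_{i\ge1}(\gamma\sqrt M)^{-i}\Big)\le A\gamma^{\ell-1}\Big(1-\frac1{2\kappa}+\frac{8Q}{\sqrt M}\Big)\le A\gamma^\ell.$$
By induction, this bound holds for all $\ell$. Hence
$$\big(\mathbb E|\hat Z^\ell_1-Z_1|^2\big)^{1/2}\le e_\ell/q\le2Ae^{-\ell/(4\kappa)}.$$
Our choice of $\ell$ gives (7) with $Y=Z_1$.

**Cost.** Let $N_\ell$ be the maximum number of calls in a run of depth $\ell$, with $N_{-1}=0$ and $N_0=1$. Then
$$N_\ell\le1+3\sum_{s<\ell}M^{\ell-s}(N_s+N_{s-1}),$$
so $N_\ell\le(8M)^\ell$ by induction. The number of queries is at most a constant times the number of calls. This gives the stated bound.

Only finitely many values of each path are needed. Each path consists of at most $\ell+1$ independent Brownian pieces. We sample their values on demand using Brownian bridges, and store them. A call with index $n$ needs the path at the integers up to $n$ and at its branching times. The index increases by at most $j+1$ at each level, so its expectation is $O(\ell\tau)$. The overhead per call is thus polynomial in $\ell$, $\tau$ and $\log N_\ell$, and it is absorbed in $N$. Each vector operation, including the rotations used for queries, costs $O(d^2)$. $\square$

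## D Proof of Corollary 4.1.2

The set $\Pi(\mu,\nu)$ is weakly compact, and KL is lower semicontinuous on it. Because the marginals are fixed, continuous functions of quadratic growth have integrals that are continuous in $\pi$. Since the minimizer is unique, Danskin's theorem gives $\nabla h_\lambda(\theta)=\mathbb E_{\pi_\lambda}\nabla_\theta c_\theta$. Using the optimal plan at $\theta$ as a competitor at $\theta'$, and then (2), we obtain
$$h_\lambda(\theta')\le h_\lambda(\theta)+\langle\nabla h_\lambda(\theta),\theta'-\theta\rangle+\frac H2|\theta'-\theta|^2,\qquad H=9\Lambda\kappa^2d.$$

Let $g=\nabla_\theta c_\theta(X,\hat Y)$. By (7) and (2), its bias is at most
$$\Lambda\epsilon\,\mathbb E\big[(1+|X|)(d+|X|^2)^{1/2}\big]\le8\Lambda\kappa^2d\,\epsilon.$$
The Poincaré inequality gives $\mathbb E|X|^4+\mathbb E|Y|^4=O(\kappa^4d^2)$. With (7), this shows that $\mathbb E|g|^2\le S$ for some $S=O(\Lambda^2\kappa^4d^2)$.

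Take $\epsilon=\delta/(16\Lambda\kappa^2d)$, so that the bias is at most $\delta/2$, and update $\theta_{t+1}=\theta_t-\alpha g_t$. Then
$$\mathbb Eh_\lambda(\theta_{t+1})\le\mathbb Eh_\lambda(\theta_t)-\frac\alpha2\mathbb E|\nabla h_\lambda(\theta_t)|^2+\frac{\alpha\delta^2}8+\frac{\alpha^2HS}2.$$
Summing over $n$ steps, as in [1], gives
$$\frac1n\sum_{t<n}\mathbb E|\nabla h_\lambda(\theta_t)|^2\le\frac{2\Delta}{\alpha n}+\frac{\delta^2}4+\alpha HS.$$
Choose $\alpha=\delta^2/(4HS)$ and $n\ge4\Delta/(\alpha\delta^2)$, and return a uniformly random iterate. Theorem 4.1 bounds the work in each step. $\square$

## E Proof of Theorem 4.2

**The regularized plan is nearly optimal.** Let $k=0$ and $(X,Y)\sim\pi_\lambda$. Let $(X',Y)$ be any other coupling of $\mu$ and $\nu$, with $X'$ independent of $X$ given $Y$. Given $Y=y$, the density of $X$ is proportional to $e^{-u}$, where $u(x)=f_0(x)-\langle x,Ky\rangle/\lambda$ is convex. Convexity and integration by parts give the classical bound
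$$\mathbb E[u(X)-u(x')\mid Y=y]\le\mathbb E[\langle\nabla u(X),X-x'\rangle\mid Y=y]=d$$
for every $x'$. Average over $(X',Y)$ and use $\mathbb Ef_0(X)=\mathbb Ef_0(X')$. This yields
$$\mathbb E\langle X',KY\rangle-\mathbb E\langle X,KY\rangle\le\lambda d.\tag{15}$$

Run Algorithm 1 with $\lambda=\epsilon^2/(8\sqrt\kappa)$ and accuracy $\epsilon/(5\kappa)$. When $\|K\|_{\rm op}\le1$, we have $\tau\le8\sqrt\kappa/\epsilon^2$, which gives the stated number of queries. By (7) and (2),
$$\mathbb E|\hat Y-Y|^2\le\epsilon^2d/4.\tag{16}$$
For $K=\Theta^T\Theta_\star$, inequalities (15) and (16) prove the second statement.

**The Brenier map.** Take $K=I$ and write $T=\nabla\varphi$ with $\varphi$ convex. Caffarelli's contraction theorem [21, 22] states that $\nabla^2V_0\preceq\beta I$ and $\nabla^2V_1\succeq\alpha I$ imply that $T$ is $\sqrt{\beta/\alpha}$-Lipschitz. Thus $T$ is $\sqrt\kappa$-Lipschitz, and
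$$\varphi(x)+\varphi^*(y)-\langle x,y\rangle\ge\frac{|y-T(x)|^2}{2\sqrt\kappa}.$$
The expectation of the left side under $\pi_\lambda$ is $\mathbb E\langle X,T(X)\rangle-\mathbb E\langle X,Y\rangle$. By (15), this is at most $\lambda d$. Hence $\mathbb E|Y-T(X)|^2\le\epsilon^2d/4$. Together with (16), this proves the first statement.

**The distance.** Take $\epsilon=\delta/(2\sqrt d)$ and $m=\lceil32\kappa^2/\delta^2\rceil$ independent samples $X_i\sim\mu$. Define
$$\hat S^2=\frac1m\sum_i|X_i-\hat Y_i|^2,\qquad S^2=\frac1m\sum_i|X_i-T(X_i)|^2.$$
The triangle inequality gives $\mathbb E(\hat S-S)^2\le\delta^2/4$.

As a function of the samples, $S$ is $(1+\sqrt\kappa)/\sqrt m$-Lipschitz. The Poincaré inequality then gives $\mathrm{Var}\,S\le4\kappa^2/m$. Write $W=W_2(\mu,\nu)$. Since $\mathbb ES^2=W^2$,
$$\mathbb E(S-W)^2=2W(W-\mathbb ES)\le2\,\mathrm{Var}\,S\le\delta^2/4.$$
Therefore $\mathbb E(\hat S-W)^2\le\delta^2$. $\square$

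## F Proof of Theorem 5.1

We use Håstad's theorem on linear equations [23], after the standard expander degree reduction [24]. It provides absolute constants $D$ and $s>0$ for which the following problem is NP-hard for every $\eta\in(0,s)$.

> The input consists of $m$ equations $\prod_{i\in S_j}a_i=b_j$ in variables $a\in\{\pm1\}^d$. Each $|S_j|\le3$, and each variable occurs between 1 and $D$ times. Distinguish the case where some assignment violates at most $\eta m$ equations from the case where every assignment violates at least $sm$.

Note that $d/3\le m\le Dd$. Define generators with $m$ outputs by
$$G(x)_j=b_j\prod_{i\in S_j}\tanh x_i,\qquad G_\star(y)_j=\prod_{i\in S_j}\tanh y_i.$$
The cost is a sum of functions with bounded second derivatives. Each depends on at most six coordinates, and each coordinate occurs in at most $D$ of them. Thus $\|\nabla^2c\|_{\rm op}\le L_0$ for an absolute constant $L_0$. Similarly, the Lipschitz constant of $G_\star$ is bounded by an absolute constant.

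Choose an absolute $t_0>0$ such that $\Pr(|G(X)_j|<t_0)\le s/2$ for every $j$, and put $\beta=st_0^2/16$.

**Every assignment violates at least $sm$ equations.** Consider any coupling $(X,Y)$ and the assignment $a_i=\mathrm{sign}(X_iY_i)$. On each violated equation, $G(X)_j$ and $G_\star(Y)_j$ have opposite signs. In expectation, at least $sm/2$ of these equations also have $|G(X)_j|\ge t_0$. Hence every coupling has $\mathbb Ec\ge4\beta m$.

**Some assignment $a$ violates at most $\eta m$ equations.** Let $X'=\rho X+\sqrt{1-\rho^2}\,\xi$, where $\xi$ is an independent standard Gaussian, and set $Y_i=a_iX'_i$. Then $Y\sim\nu$, and $G_\star(Y)_j=G(X')_j$ on every satisfied equation. This coupling satisfies
$$\mathbb Ec\le\big(9(1-\rho)+2\eta\big)m,\qquad\mathrm{KL}=\frac d2\log\frac1{1-\rho^2}.$$
Choose absolute constants $\eta$ and $\rho<1$ so that the first bound is at most $\beta m$. Then choose $\lambda_0$ so that $\lambda_0\,\mathrm{KL}\le\beta m$. For $\lambda\le\lambda_0$, we get $d_{c,\lambda}\le2\beta m$.

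The values in the two cases differ by at least $2\beta m\ge2\beta d/3$. This proves the first statement for any $\epsilon_0<\beta/3$.

The same gap holds for $\mathbb E_{\pi_\lambda}c$, since $\mathbb E_{\pi_\lambda}c\le d_{c,\lambda}$. If a sampler satisfies (7), then for $X\sim\mu$,
$$\Big|\sqrt{2\,\mathbb Ec(X,\hat Y)}-\sqrt{2\,\mathbb E_{\pi_\lambda}c}\Big|\le\mathrm{Lip}(G_\star)\,\epsilon\sqrt{2d}.$$
For a sufficiently small absolute $\epsilon_0$, a gap of $\beta m$ therefore remains in $\mathbb Ec(X,\hat Y)$. Since $0\le c\le2m$, a constant number of samples distinguishes the two cases with probability at least $2/3$. A polynomial time sampler would thus imply $\mathrm{NP}\subseteq\mathrm{BPP}$. $\square$
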